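# Effective Staleness: The Minimax Training Time of Asynchronous Federated Learning for Every Contact-Capacity Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile asynchronous federated learning (AFL), a device reaches the server at random times and can exchange only a limited number of bits each time. This paper shows that staleness and compression then act through a single quantity. The *effective staleness* of a device is the length of its past, discounted by one half for every bit per parameter that its link could since have carried. Let $q(p)$ be its $p$-quantile. For $N$ devices with smooth nonconvex losses in high dimension, Poisson contacts, and every distribution of contact capacity, the minimax time to reach an $\epsilon$-stationary point is
$$\frac{L\Delta}{\epsilon^2}\,\sup_{1\le m\le N/2}\frac{q(m/N)}{\sqrt m}$$
up to logarithmic factors. The lower bound covers arbitrary randomized protocols, and a multilevel tracking algorithm attains it. With a fixed budget of $b$ bits per parameter per contact, the best speedup over synchronous training is about $2^{\sqrt{2b\log_2N}}$, and the full speedup $\sqrt N$ appears at $b=\frac16\log_2N$. With random budgets, the exponent of the speedup depends only on the tail of the contact capacity.

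## I. Introduction

Vehicles, drones and handsets increasingly train shared models with a mobile edge server (MES) that they meet only in passing. Waiting for every device is slow, so AFL updates the model whenever some device is available. Two obstacles follow. The first is *model staleness*: the global model moves while a device is away. The second is *limited contact capacity*: an encounter carries finitely many bits, so messages must be compressed.

Yan et al. [1] ask how these obstacles and the contact pattern jointly affect convergence. They analyze a top-$k$ algorithm under exponential contact times and free downloads. From their bound, they conclude that staleness and sparsification amplify each other and that moderate speeds are best. However, an upper bound for one algorithm cannot tell which effects are unavoidable, or which features of the contact distribution matter.

This paper answers both questions when downloads also use the link. A device that has been away longer needs more bits to locate the current model, and a device that receives too few bits remains partly stale. We determine the resulting exchange rate between time and bits. The contributions are as follows.

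- We define the effective staleness and prove that its quantiles determine the minimax training time, up to logarithmic factors, for every capacity distribution. The lower bound allows arbitrary messages, unlimited device memory, free uploads and advance knowledge of all contacts.
- We give a multilevel model tracking (MMT) algorithm that attains the bound. Many devices with coarse copies of the model estimate the slow changes of the gradient, and a few with precise copies estimate the fast changes.
- We evaluate the formula for fixed budgets, exponential contact times and general tails. Two links with the same contact rate and throughput can differ in optimal training time by a factor $N^{1/2-o(1)}$.

Section II discusses earlier work and Section III sets up the model. Section IV states the main theorem and its consequences. Sections V and VI give the algorithm and the lower bound, and Section VII concludes. Proofs are in the appendices.

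## II. Related Work

### A. FL with Intermittent Participation

Ref. [1] is the starting point of this work and supplies the contact model. Ref. [2] studies the wall-clock time of AFL through queueing networks, and Ref. [3] studies decentralized learning under mobility and bandwidth limits. When messages are unrestricted, variance reduction needs $O(N+\sqrt N L\Delta/\epsilon^2)$ device visits [4], which is $\sqrt N$ times fewer than gradient descent at high accuracy. Ref. [5] combines variance reduction with partial participation and compressed uploads. These two methods give each participant the exact current model.

### B. Downloads for Stale Devices

The cost of updating an absent device is recognized in [6]. DoCoFL [7] splits a download into an older anchor and a correction, FedFetch [8] prefetches updates, and Ref. [9] uses differential coding on mixed time scales. MMT builds on the anchor-and-correction idea and applies it at all dyadic scales.

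### C. Lower Bounds

Chain constructions for nonconvex optimization come from [10]. Refs. [11]–[13] prove lower bounds for restricted classes of algorithms and compressors on permanently available links. In particular, Refs. [12], [13] show that the downlink can prevent scaling with $N$.

The closest lower bound is that of Peng, Tang and Jia [14]. They prove that the rate of [4] is optimal for individually smooth losses by hiding each direction weakly in all components. We use a Gaussian version of their idea. With unrestricted messages, our formula reduces to their rate up to logarithms. The dependence on the capacity distribution is what is new here.

### D. Other Borrowed Tools

An uncertainty radius that grows with time and shrinks with received bits is standard in control over rate-limited channels [15]. Telescoping estimators come from multilevel Monte Carlo [16] and tree-based variance reduction [17]. The effective staleness is an exponential functional of a subordinator, and its distribution is classical in our first two examples [18].

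## III. System Model

### A. System Overview

One MES and $N$ devices train a model $w\in\mathbb R^s$. Device $n$ has a loss $F_n$, and $F=\frac1N\sum_nF_n$. The MES must output a point with $\|\nabla F(w)\|\le\epsilon$. Throughout, $\log$ has base 2, and $C$ is an absolute constant that may change between occurrences.

### B. Mobility Model

Devices meet the MES at the points of independent Poisson processes with mean inter-contact time $\lambda$. A contact is an instantaneous event with a *capacity* of $B$ bits. Capacities are i.i.d., independent of the contact times, and follow any distribution on the nonnegative integers with $\Pr(B>0)>0$. For example, $B=\lfloor A\tau\rfloor$ describes a contact of duration $\tau$ at a possibly random rate $A$.

Let $Y_n[t',t]$ be the total capacity of the contacts of device $n$ in $[t',t]$. Training starts at time 0, but we extend the contact processes to negative times for the analysis.

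The *weight* of a set of contacts is the sum of their values $\min(B/s,1)$. A set with total capacity at least $s$ has weight at least 1. The mean weight per unit time is
$$\kappa=\mathbb E[\min(B/s,1)]/\lambda .$$

### C. Training Protocols

During a contact, the device and the MES exchange at most $B$ bits in total. Whether another bit is sent, and by which side, is determined by what both sides already know. Devices communicate only with the MES.

All parties know the problem parameters and contact statistics, and share a clock and random bits. Memory and computation are free. Device $n$ accesses its loss through at most $Q$ oracle calls, each returning $(F_n(w),\nabla F_n(w))$ at a point of its choice.

### D. Effective Staleness

We define the *effective staleness* of device $n$ as
$$\theta_n(t)=\int_0^\infty2^{-Y_n[t-u,\,t]/s}\,du. \tag{1}$$
As capacities tend to infinity, it becomes the usual staleness, namely the time since the last contact. In general it grows at unit rate between contacts and is multiplied by $2^{-B/s}$ at each contact.

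Its distribution does not depend on $n$ or $t$. Let $\theta$ have this distribution, and let $q(p)=\inf\{x:\Pr(\theta\le x)\ge p\}$. The *effective round duration* is
$$\delta^*=\sup_{1\le m\le N/2}\frac{q(m/N)}{\sqrt m}, \tag{2}$$
where $m$ ranges over the reals.

## IV. Convergence Analysis

We make the following assumptions.

*Assumption 1:* Every $\nabla F_n$ is $L$-Lipschitz.

*Assumption 2:* Every $F_n$ is nonnegative, and $F_n(0)\le\Delta$.

*Assumption 3:* With $R=L\Delta/\epsilon^2$ and a large absolute constant $C_0$,
$$R\ge N\ge C_0,\qquad Q\ge C_0R,\qquad s\ge C_0R\log Q .$$

Assumption 3 describes long training runs in high dimension. It permits a number of local oracle calls that is exponential in $s/R$.

The *minimax training time* $T^*$ is the infimum of the times by which some protocol succeeds with probability at least $1/2$ on all losses satisfying Assumptions 1 and 2. We first record the range of $\delta^*$.

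**Lemma 1.** *The distribution of $\theta$ is continuous, and $p/(2\kappa)\le q(p)\le4/\kappa$ for $0<p\le1/2$. Consequently,*
$$\frac1{3\kappa\sqrt N}\le\delta^*\le\frac4\kappa .$$

*Proof:* See Appendix A. □

**Theorem 1.** *For every $\lambda>0$ and every capacity distribution,*
$$\frac{R\,\delta^*}{C\log^4R}\le T^*\le C\,R\,\delta^*\log^2R. \tag{3}$$

*Proof:* Combine Theorems 2 and 3 below. □

**Remark 1.** The quantile $q(m/N)$ is roughly the effective staleness of the $m$-th freshest device. Averaging over $m$ devices supports about $\sqrt m$ descent steps. Theorem 1 says that every group size $m$ imposes a constraint and that there are no other constraints. A synchronous round takes about $1/\kappa$ time, so we call $1/(\kappa\delta^*)$ the *speedup*. It lies between $1/4$ and $3\sqrt N$.

We now evaluate (2). The symbol $\approx$ denotes equality up to fixed powers of $\log R$. The first case is the usual partial-participation model, in which each visit involves a uniformly random device and a fixed message size.

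**Corollary 1.** *If $B=bs$ is deterministic and $b\ge1$, then*
$$T^*\approx\lambda R\,\max\Big\{N^{-1/2},\ \max_{k\ge3}N^{-1/k}\,2^{-(k-1)b/2}\Big\}, \tag{4}$$
*where $k$ ranges over the integers.*

*Proof:* See Appendix B. □

**Remark 2.** For fixed $b$ and large $N$, the maximum in (4) is $2^{-\sqrt{2b\log N}+O(b)}$. Hence no constant number of bits per parameter gives a speedup polynomial in $N$. The $k$-th term is at most $N^{-1/2}$ exactly when $b\ge\frac{k-2}{k(k-1)}\log N$. This coefficient is largest at $k=3$ and $k=4$, so the threshold for the full speedup is $b=\frac16\log N$.

The next case is the contact-time distribution of [1].

**Corollary 2.** *Let $B=\lfloor A\tau\rfloor$, where $A$ is constant, $\tau$ is exponential with mean $c$, and $Ac\ge1$. With $\omega=s/(Ac\ln2)$,*
$$T^*\approx\lambda R\,(1+\omega)\,N^{-1/\max\{2,\,1+\omega\}} .$$
*If $c=c_0/v$ and $\lambda=\lambda_0/v$ at device speed $v$, then with $v_0=Ac_0\ln2/s$,*
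$$T^*\approx\lambda_0R\Big(\frac1v+\frac1{v_0}\Big)N^{-1/\max\{2,\,1+v/v_0\}}. \tag{5}$$

*Proof:* See Appendix B. □

**Remark 3.** The right-hand side of (5) is smallest at $v=v_0$, where a contact of mean duration carries one nat per parameter. Above this speed, the exponent of $N$ deteriorates continuously, although the nominal throughput $Ac/\lambda$ does not change.

**Corollary 3.** *Let $B=\lceil sX\rceil$ for a fixed positive random variable $X$ with $-y^{-1}\log\Pr(X>y)\to\omega\in[0,\infty]$ as $y\to\infty$. Then, as $N\to\infty$,*
$$\delta^*=\lambda N^{-1/\max\{2,\,1+\omega\}+o(1)} .$$

*Proof:* See Appendix B. □

**Remark 4.** Pareto and log-normal capacities give speedup $N^{1/2-o(1)}$ at every fixed mean, while bounded capacities give $N^{o(1)}$. Likewise, exponential capacities with a mean of two bits per parameter give speedup of order $\sqrt N$, while exactly two bits per parameter give $N^{o(1)}$. Mean contact and inter-contact times therefore cannot predict how training scales.

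## V. Multilevel Model Tracking Algorithm

### A. Parameters and Quantizers

Set
$$J=\lceil\log N\rceil,\qquad\eta=\frac{\epsilon}{100L},\qquad\delta=2^{39}J^2\delta^* .$$
Let $H$ be the largest power of two not exceeding $\max\{1,J/(\kappa\delta)\}$. Let $M$ be the least multiple of $H$ that is at least $800R$. MMT makes $M$ steps, grouped into epochs of $H$ steps.

For each *level* $0\le j<\log H$, set
$$r_j=2^j\eta,\qquad\pi_j=4^jJ^2/N .$$
If $H>1$, Lemma 1 gives $HJ\le\sqrt N/2$, so $\pi_j\le1/4$.

We use two geometric facts.

1. Let $\mathbb G(r)=(r/\sqrt s)\mathbb Z^s$. Rounding to the nearest grid point moves a vector by at most $r/2$, and unbiased coordinatewise rounding moves it by at most $r$. By comparing volumes, a ball of radius $\rho r$ contains at most $(5+5\rho)^s$ grid points.
2. For $s\ge9$ and $1<\rho\le2$, a ball of radius $\rho$ in $\mathbb R^s$ can be covered by $Cs^{5/2}\rho^s$ unit balls (Rogers [19]).

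By the second fact, a *packet* of $\ell=\lceil s/H+\log(Cs^{5/2})\rceil$ bits shrinks the radius of a ball known to contain a given point by the factor $2^{-1/H}$. Since $HJ\le\sqrt s$, we have $s/H\le\ell\le(1+1/J)s/H$.

### B. One Epoch

Index the iterates of an epoch as $w_0,\dots,w_H$. The epoch starts with a *synchronization phase* of fixed duration $C\kappa^{-1}\log R$. The MES sends every device the nearest point $\bar w\in\mathbb G(\eta)$ to $w_0$. Each device returns $\nabla F_n(\bar w)$ rounded to the nearest point of $\mathbb G(L\eta)$, and the MES averages these vectors to obtain $\bar g$.

A *descent phase* of $H$ rounds, each of duration $\delta$, follows. Every contact is assigned uniformly at random to one of $J$ classes, and level $j$ uses only class $j$. At level $j$, the phase is divided into *windows* $i=0,1,\dots$ of $2^j$ rounds. The iterate $w_{i2^j}$ is available at the start of window $(j,i)$.

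For $i\ge1$, the *anchor* $a_{j,i}$ is the nearest point to $w_{i2^j}$ in $\bar w+\mathbb G(r_j)$. For $i\le0$ and all $j$, set $a_{j,i}=\bar w$. Window $(j,i)$ estimates
$$D_{j,i}=\nabla F(a_{j,i})-\nabla F(a_{j+1,i'}),\qquad i'=\lfloor(i+1)/2\rfloor-1 .$$
Both anchors lie in $\bar w+\mathbb G(r_j)$. Their distances from $w_{i2^j}$ are at most $r_j/2$ and $3r_j$, respectively.

At the start of the window, each device shares with the MES its own ball of radius $\rho_ir_j$ containing $w_{i2^j}$. Initially the center is $\bar w$ and $\rho_0=2$. As capacity arrives during the window, the link carries the following messages in order.

1. The MES sends $\lceil H\log\rho_i\rceil$ packets, which reduce the radius to at most $r_j$.
2. The MES sends both anchors. They are within $4r_j$ of the new center, so $10s$ bits suffice.
3. The device returns $d_{n,j,i}$, an unbiased rounding of $\nabla F_n(a_{j,i})-\nabla F_n(a_{j+1,i'})$ to $\mathbb G(Lr_j)$. Its norm is at most $5Lr_j$, so $5s$ bits suffice.

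An unfinished packet or message is dropped when the window ends. Let $Y_i$ be the device's class-$j$ capacity in the window, and let $y_i=\lfloor Y_i/\ell\rfloor/H$. The model moves by at most $r_j$ per window, so the next radius can be taken as
$$\rho_{i+1}=\max\{1,\rho_i2^{-y_i}\}+1. \tag{6}$$

Call the device *ready* in the window if $\rho_i2^{-y_i}\le2^{-16}$. In that case, at least $15H\ell\ge15s$ bits remain after the packets, so the exchange is completed.

**Lemma 2.** *At level $j$, a device is ready in each window with probability at least $2\pi_j$. These probabilities sum to at most 1 over an epoch.*

*Proof:* See Appendix C. □

Readiness is correlated over time, so the set of ready devices can be correlated with the current model. Using all their uploads could bias the estimate. The next lemma removes this dependence.

**Lemma 3.** *The MES can causally keep or discard the uploads of ready devices so that the keep indicators $Z_{n,j,i}$ are mutually independent, with $\Pr(Z_{n,j,i}=1)=\pi_j$. The rule uses only the contacts and independent coins.*

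*Proof:* See Appendix C. □

**Algorithm 1: MMT**

1. Start at $w=0$, and repeat steps 2 and 3 for $M/H$ epochs.
2. Run the synchronization phase to obtain $\bar w$ and $\bar g$.
3. Run all levels in parallel. At the end of round $r=0,\dots,H-1$:
   - For each window that has just ended, set $\hat D_{j,i}=(N\pi_j)^{-1}\sum_nZ_{n,j,i}\,d_{n,j,i}$.
   - With $i_j=\lfloor(r+1)/2^j\rfloor-1$ and $\hat D_{j,-1}=0$, set $g_r=\bar g+\sum_j\hat D_{j,i_j}$.
   - Set $w_{r+1}=w_r-\eta g_r/\|g_r\|$, making no move if $g_r=0$.
4. Output one of the $M$ pre-step iterates uniformly at random.

**Theorem 2.** *MMT stops by time $CR\delta^*\log^2R$, makes $O(R)$ oracle calls per device, and succeeds with probability at least $1/2$.*

*Proof:* See Appendix D. □

## VI. Lower Bound

The hard instance has a moving target and a sequence of locks. Half of the devices, the *guides*, can see the target. The others, the *checkers*, hold noisy shares of the key to each lock. A checker sees its share only by querying very close to the current target, and opening a lock takes $m$ shares. The target changes on all time scales, so only checkers with small effective staleness can contribute.

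Fix integers $d$, $S=2^K$ and $m$ with $2\le m\le2^{-11}N$. Write $w=(y,z_1,\dots,z_{S-1})$, where $z_k\in\mathbb R^d$, $y\in\mathbb R^{s'}$ and $s'=s-(S-1)d$. Let $\mathcal C$ be a set of $\lceil N/2\rceil$ checkers and $\mathcal A$ the set of guides.

Let $\phi(z)=\sqrt{1+\|z\|^2}$. Fix a smooth nondecreasing $\psi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Set $\chi(y)=\psi\big((4-64\|y\|^2)/3\big)$, which equals 1 for $\|y\|\le1/8$ and 0 for $\|y\|\ge1/4$.

*1) Targets.* A *block* is a set $I=\{a+1,\dots,a+2^j\}\subseteq\{1,\dots,S\}$ with $2^j\mid a$. Draw independent vectors $u_I$, uniform in the ball of radius $|I|$ about $0\in\mathbb R^{s'}$, and set $P_k=\sum_{I\ni k}u_I$. Then $\|P_k-P_{k'}\|\le2|I|$ for $k,k'\in I$.

*2) Keys.* For $k<S$ and $n\in\mathcal C$, the share is $g_{n,k}=\mu_k+\sigma\xi_{n,k}$. Here $\sigma^2=2^{10}m$, and all $\mu_k,\xi_{n,k}$ are independent $\mathcal N(0,I_d/d)$ vectors. Let $\bar g_k$ be the average share and $e_k=\bar g_k/\|\bar g_k\|$.

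*3) Locks.* Each $k<S$ is the last element of the left half of exactly one block. Let $\ell_k$ be the length of that block, and define
$$\zeta_k=\langle e_k,z_k\rangle-\tfrac12\phi(z_k),\qquad\psi_k=\psi\Big(\frac{\zeta_k-1/4}{\ell_k}\Big),\qquad\Lambda_k=\int_0^{\zeta_k}\psi(4u)\,\psi(\ell_k+2-u)\,du .$$

*4) Binary search.* Given functions $f_1,\dots,f_S$, set $G_{\{k\}}=f_k$. For a block $I$ with left half $I^-$ and right half $I^+$, set
$$G_I=(1-\psi_k)\,G_{I^-}+\psi_k\,G_{I^+},\qquad k=\max I^- .$$
Write $\operatorname{Mix}_k(f_k)=G_{\{1,\dots,S\}}$. This is a convex combination of the $f_k$. The coefficient of $f_k$ contains the factor $\psi_{k-1}$ if $k>1$, and the factor $1-\psi_k$ if $k<S$.

*5) Losses.* Let $C_a$ and then $C_b$ be large absolute constants, and set $\Omega=\sum_{k<S}\big(2^{-8}\phi(z_k)-C_b\Lambda_k\big)$. Define
$$\tilde F_n=\Omega+\frac N{|\mathcal A|}\operatorname{Mix}_k\big(C_a\phi(y-P_k)\big),\qquad n\in\mathcal A,$$
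$$\tilde F_n=\Omega-\frac N{|\mathcal C|}\operatorname{Mix}_k\big(\chi(y-P_k)\langle g_{n,k},\nabla\phi(z_k)\rangle\big),\qquad n\in\mathcal C,$$
where the checker term for $k=S$ is zero. Let $\tilde F$ be their average. Let $\mathcal G$ be the event that $\frac12\le\|\bar g_k\|\le2$ and $\|g_{n,k}\|\le2\sigma$ for all $n,k$.

**Lemma 4.** *On $\mathcal G$, every $\tilde F_n$ has a $C\sqrt m$-Lipschitz gradient and satisfies $\inf\tilde F_n\ge-D$ and $\tilde F_n(0)\le D$, where $D=C(KS+\sqrt m)$. Moreover, $\|\nabla\tilde F\|>2^{-10}$ wherever $\zeta_{S-1}\le0$.*

*Proof:* See Appendix E. □

To measure progress, we define a *staged run* of a protocol, starting in stage 1. In stage $k$, oracle calls are answered with $\psi_l$ and $\Lambda_l$ replaced by zero for all $l\ge k$. A checker *passes* stage $k<S$ if it makes a call with $\|y-P_k\|<1/4$ during that stage. The stage ends, at time $t_k$, as soon as $m$ distinct checkers have passed it. We set $t_0=0$ and count the final output as one more call.

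**Lemma 5.** *Let $d=\lceil C\log Q\rceil$ with $C$ large, and suppose $(K+2)S\le R$. For every protocol and contact schedule, with probability at least $0.9$, the event $\mathcal G$ and the following statements hold.*

1. *For every $k<S$, no call in stage $k$ or earlier has $\zeta_k>0$. Hence the staged run equals the real run.*
2. *If stage $k$ ends and checker $n$ has passed it, then $Y_n[t_a,t_k]\ge(j+1)s$ for every block $\{a+1,\dots,a+2^j\}$ containing $k$.*

*Proof:* See Appendix F. □

**Theorem 3.** *For every protocol, there are losses satisfying Assumptions 1 and 2 on which its probability of success by time $R\delta^*/(C\log^4R)$ is less than $1/2$. This remains true if uploads are free and all parties know the whole contact schedule in advance.*

*Proof:* See Appendix G. □

## VII. Conclusions

This paper has determined, up to logarithmic factors, the minimax time of nonconvex AFL under Poisson contacts with any capacity distribution. Staleness and compression enter only through the effective staleness (1). The formula gives a threshold of $\frac16\log N$ bits per parameter for fixed budgets, and shows that the capacity tail sets the exponent of the speedup.

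The results concern high dimension, exact local gradients, instantaneous contacts and identical contact statistics across devices. MMT uses exponentially large codebooks and unoptimized constants. It establishes the limit and has not been evaluated as a practical method.

## Appendix A: Proof of Lemma 1

Since $1-2^{-x}\ge\frac12\min(x,1)$,
$$\mathbb E\,2^{-Y_n[t-u,t]/s}=\exp\big(-u\,\mathbb E[1-2^{-B/s}]/\lambda\big)\le e^{-\kappa u/2}.$$
Thus $\mathbb E\theta\le2/\kappa$, and Markov's inequality gives $q(1/2)\le4/\kappa$.

Splitting (1) at the last contact gives
$$\theta=\lambda E+2^{-B/s}\theta', \tag{7}$$
where $E$ is standard exponential, $\theta'$ is distributed as $\theta$, and $E,B,\theta'$ are independent. Hence the distribution is continuous.

If $\theta_n(t)\le x$, then $Y_n[t-2x,t]\ge s$, since otherwise the integrand in (1) exceeds $1/2$ on $[0,2x]$. That interval then has weight at least 1, which has probability at most $2\kappa x$. So $q(p)\ge p/(2\kappa)$. The bounds on $\delta^*$ follow from $q(1/2)\sqrt{2/N}\le\delta^*\le q(1/2)$. □

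## Appendix B: Proofs of Corollaries 1–3

By scaling, take $\lambda=1$.

*Corollary 1.* Iterating (7) gives $\theta=\sum_{i\ge0}2^{-ib}E_i$ with independent standard exponentials $E_i$. Let
$$\xi(p)=\max_{k\ge1}p^{1/k}2^{-(k-1)b/2}.$$
For every $k$, we have $\Pr(\theta\le x)\le\prod_{i<k}x2^{ib}=x^k2^{bk(k-1)/2}$. Hence $q(p)\ge\xi(p)$.

Conversely, let $1/N\le p\le1/2$ and $x=\xi(2p)$, so that $2p\le x\le2\xi(p)$. Let $k\le\log N$ be the number of indices $i\ge0$ with $x2^{ib}\le1/2$. Since $1-e^{-2a}\ge a$ on $[0,1/2]$, the event that $2^{-ib}E_i\le2x$ for all $i<k$ has probability at least $x^k2^{bk(k-1)/2}\ge2p$.

The rest of the series is independent of this event and has mean at most $2\cdot2^{-kb}<4x$. It is therefore at most $8x$ with probability at least $1/2$. Thus $q(p)\le(2k+8)x\le C\xi(p)\log N$.

In $\xi(m/N)/\sqrt m$, the term $k=1$ is largest at $m=N/2$, and every other term is largest at $m=1$. The term $k=2$ is at most $N^{-1/2}$. This gives (4).

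*Corollary 2.* First replace $B$ by $A\tau$. Then $2^{-B/s}$ is $\mathrm{Beta}(\omega,1)$. Its product with an independent $\mathrm{Gamma}(1+\omega)$ variable is $\mathrm{Gamma}(\omega)$, so $\mathrm{Gamma}(1+\omega)$ solves (7). Iterating (7) shows that the solution is unique.

Rounding capacities down can only increase $\theta$. On the other hand, contacts with $\lfloor A\tau\rfloor\ge1$ arrive at rate $e^{-1/(Ac)}\ge1/e$. By memorylessness, their capacities are distributed as $\lceil A\tau\rceil$. Rounding therefore increases each quantile by a factor of at most $e$.

Let $\Phi$ be the distribution function of $\mathrm{Gamma}(a)$, where $a=1+\omega$. Its density gives $\Phi(x)\le(ex/a)^a$, and $\Phi(tx)\ge t^a\Phi(x)$ for $t\le1$. Also $\Phi(2a)\ge1/2$. So for $p\le1/2$, its $p$-quantile lies between $ap^{1/a}/e$ and $4ap^{1/a}$. Substituting in (2) proves the claim.

*Corollary 3.* Here constants may depend on $X$ and the chosen exponents. Note that $X\le B/s\le X+1$.

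Take $0\le\alpha<\omega$, or $\alpha=0$ if $\omega=0$. In (7), $\theta'\ge2^{-Y'/s}$, where $Y'$ is the capacity in a unit interval before the last contact. Thus $\theta\le x$ requires both $E\le x$ and $2^{(B+Y')/s}\ge1/x$. Since $\mathbb E\,2^{\alpha(B+Y')/s}$ is bounded, $\Pr(\theta\le x)\le Cx^{1+\alpha}$.

For $\alpha'>\omega$ and $x\le1$, equation (7) and Lemma 1 give
$$\Pr(\theta\le x)\ge\tfrac12\Pr(E\le x/2)\Pr\big(X>\log(C/x)\big)\ge x^{1+\alpha'}/C .$$
Together with $q(1/2)\le C$, this yields $p^{1/(1+\alpha)}/C\le q(p)\le Cp^{1/(1+\alpha')}$ for $p\le1/2$. If $\omega=\infty$, use $q(p)\le C$ as the upper bound. Substitute in (2) and let the exponents tend to $\omega$. □

## Appendix C: Proofs of Lemmas 2 and 3

*Lemma 2.* The bounds on $\ell$ give
$$(1-1/J)Y_i/s-1/H\le y_i\le Y_i/s .$$
Let $\vartheta$ be the effective staleness at the end of window $i$, computed from class-$j$ contacts alone. It is distributed as $J\theta$. Splitting its integral into windows gives
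$$\sum_{k\le i}2^{-(Y_k+\dots+Y_i)/s}\le\frac{\vartheta}{2^j\delta}.$$
By (6), $\rho_{i+1}\le\rho_i2^{-y_i}+2$. There are at most $H$ windows, and $H^{1/J}\le2$. Unrolling and applying Hölder's inequality gives
$$\rho_i2^{-y_i}\le2\sum_{k\le i}2^{-(y_k+\dots+y_i)}\le4\sum_{k\le i}2^{-(1-1/J)(Y_k+\dots+Y_i)/s}\le8\Big(\frac{\vartheta}{2^j\delta}\Big)^{1-1/J}.$$
So the device is ready if $\vartheta\le2^{j-38}\delta$. This has probability $\Pr(\theta\le2^{j+1}J\delta^*)$. Taking $m=2N\pi_j\in[1,N/2]$ in (2) gives $q(2\pi_j)\le\sqrt2\,2^jJ\delta^*$, so the probability is at least $2\pi_j$.

Readiness requires $Y_i\ge s$, which has probability at most $\kappa2^j\delta/J$. The sum over the $H/2^j$ windows is at most $\kappa H\delta/J\le1$.

*Lemma 3.* Fix a device, a level and an epoch. Let $u_l$ be the probability of readiness in the $l$-th window, counting from 1. After a ready window, (6) resets $\rho$ to its initial value 2, so the readiness process starts afresh.

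Keep a ready upload with probability $\beta_l$, where $l$ counts windows since the last kept upload or the start of the phase. The probability $f_l$ that the first kept upload is in the $l$-th window satisfies
$$f_l=\beta_l\Big(u_l-\sum_{k<l}f_ku_{l-k}\Big).$$
Suppose that $f_k=\pi_j(1-\pi_j)^{k-1}$ for $k<l$. By Lemma 2, the bracket is at least $2\pi_j-\pi_j=\pi_j$. Hence some $\beta_l\in[0,1]$ gives $f_l=\pi_j(1-\pi_j)^{l-1}$.

The gaps between kept uploads are then independent and geometric, up to the end of the epoch. So the indicators are i.i.d. Bernoulli$(\pi_j)$. Different devices, levels and epochs use independent contacts and coins. □

## Appendix D: Proof of Theorem 2

*Synchronization.* Assumptions 1 and 2 imply $\|\nabla F_n(0)\|\le\sqrt{2L\Delta}$, and every iterate has norm at most $M\eta$. Thus $\|\bar w\|\le CR\eta$ and $\|\nabla F_n(\bar w)\|\le CRL\eta$. A synchronization therefore needs at most $C's\log R$ bits per device, for an absolute constant $C'$.

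The weight $W$ of a device's contacts in time $t$ satisfies $\mathbb Ee^{-W}\le e^{-\kappa t/2}$. For $t=C\kappa^{-1}\log R$ with $C$ large, $\Pr(W<C'\log R)\le R^{-3}$. Since $NM\le CR^2$, all synchronizations succeed with probability at least $3/4$. We analyze the run in which their messages are always delivered, which equals the real run on this event.

*Estimation error.* The anchors of a window depend only on the keep indicators and rounding coins of windows that ended by its start. By Lemma 3, given the anchors, $\hat D_{j,i}$ is an unbiased sum of independent terms. Hence
$$\mathbb E\|\hat D_{j,i}-D_{j,i}\|^2\le\frac{25L^2r_j^2}{N\pi_j}=\frac{25L^2\eta^2}{J^2}.$$
Since $i_0=r$, $i_{j+1}=\lfloor(i_j+1)/2\rfloor-1$ and $i_{\log H}\le0$, the exact differences telescope:
$$\sum_jD_{j,i_j}=\nabla F(a_{0,r})-\nabla F(\bar w).$$
The roundings in $\bar g$ and $a_{0,r}$ each contribute at most $L\eta/2$, and there are at most $J$ levels. Therefore $\mathbb E\|g_r-\nabla F(w_r)\|\le6L\eta$.

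*Descent.* Smoothness gives
$$F(w_{r+1})\le F(w_r)-\eta\|\nabla F(w_r)\|+2\eta\|g_r-\nabla F(w_r)\|+L\eta^2/2 .$$
Summing over all steps, the expected gradient norm of the output is at most $\Delta/(\eta M)+12.5L\eta\le\epsilon/4$. By Markov's inequality, the real run succeeds with probability at least $1-\frac14-\frac14$.

*Resources.* There are fewer than $2M$ windows in total, so a device makes at most $5M$ calls. Since $H\ge J/(2\kappa\delta)$, the total time is
$$M\delta+\frac{CM\log R}{\kappa H}\le CR\delta\Big(1+\frac{\log R}J\Big)\le CR\delta^*\log^2R. \qquad\square$$

## Appendix E: Proof of Lemma 4

*Smoothness.* The first three derivatives of $\phi$ have operator norms bounded independently of the dimension. Also,
$$\tfrac12\le\|\nabla\zeta_k\|\le\tfrac32,\qquad\|\nabla^2\zeta_k\|\le\frac1{2\phi(z_k)},\qquad\zeta_k\le\frac{\phi(z_k)}2 .$$
Using $\psi'(u)\le C\max(u,0)$ for the second bound, we obtain $\|\nabla\psi_k\|\le C/\ell_k$ and $\|\nabla^2\psi_k\|\le C/\ell_k^2$.

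Suppose that $\|\nabla f_k\|,\|\nabla^2f_k\|\le\Gamma$, and that $|f_k-f_{k'}|\le\Gamma|I|$ whenever $k,k'\in I$. Then $|G_{I^+}-G_{I^-}|\le\Gamma|I|$. For $|I|=2^j\ge2$, the product rule gives
$$\|\nabla G_I\|\le\max_\pm\|\nabla G_{I^\pm}\|+C\Gamma,$$
so $\|\nabla G_I\|\le C\Gamma(j+1)$. Differentiating again gives
$$\|\nabla^2G_I\|\le\max_\pm\|\nabla^2G_{I^\pm}\|+C\Gamma j2^{-j}.$$
These increments are summable, so the mixture has Hessian norm at most $C\Gamma$. For guides we can take $\Gamma=C$, and for checkers $\Gamma=C\sigma$. The Hessian of $\Omega$ is block diagonal and bounded by $C$.

*Values.* We have $0\le\Lambda_k\le\ell_k+2$ and $\sum_k\ell_k=KS$. Thus $\Omega\ge-CKS$ and $\Omega(0)\le S$. The guide term is nonnegative and is at most $CS$ at the origin. The checker term has absolute value at most $C\sigma$.

*Gradient.* The average loss is $\tilde F=\Omega+\operatorname{Mix}_k(\bar f_k)$, where
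$$\bar f_k=C_a\phi(y-P_k)-\chi(y-P_k)\langle\bar g_k,\nabla\phi(z_k)\rangle .$$

First suppose that $1/4<\zeta_k<\ell_k+1/4$ for some $k$. Then $C_b\Lambda_k$ has $z_k$-gradient of norm at least $C_b/2$. The remaining dependence on $z_k$ is through $2^{-8}\phi(z_k)$, $\psi_k$ and $\bar f_k$, and contributes at most $C(C_a+1)$. For large $C_b$, the gradient norm exceeds 1.

Otherwise, every $\psi_k$ is 0 or 1 and has zero gradient. Then $\nabla\tilde F=\nabla(\Omega+\bar f_k)$ for a single index $k$. Since $\zeta_{S-1}\le0$, this index satisfies $k<S$, and hence $\zeta_k\le1/4$. If $\|y-P_k\|\ge1/8$, the $y$-gradient has norm at least $C_a/9-C\ge1$.

It remains to treat $\chi(y-P_k)=1$. Write $\phi=\phi(z_k)$, $h=\nabla\phi(z_k)$, $\alpha=\langle e_k,h\rangle$, $\gamma=\|\bar g_k\|$ and $\beta=C_b\,d\Lambda_k/d\zeta_k\ge0$. The $z_k$-gradient is
$$V=2^{-8}h-\frac\gamma\phi(e_k-\alpha h)-\beta\Big(e_k-\frac h2\Big).$$
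Since $\zeta_k=\phi\,(\alpha-1/2)\le1/4$, we have $\alpha\le3/4$. Since $1-\alpha^2\ge\phi^{-2}$,
$$-\langle V,e_k\rangle\ge\frac1{2\phi^3}-2^{-8}\alpha .$$
This exceeds $2^{-10}$ if $\phi\le4$ or $\alpha<-3/4$.

In the remaining case, $|\alpha|\le3/4$ and $\|h\|^2\ge15/16$. The Gram matrix of $(e_k,h)$ then has least eigenvalue at least $3/16$. Write $V=-\nu_1e_k+\nu_2h$. The formula for $V$ gives $\nu_1+\nu_2\ge2^{-8}$, so $\|V\|^2\ge\frac3{16}\cdot2^{-17}>2^{-20}$. □

## Appendix F: Proof of Lemma 5

Fix the schedule and the protocol's random bits. Gaussian concentration gives $\Pr(\mathcal G^c)\le CNSe^{-d/C}$.

In stage $k$, every term of the mixture with index above $k$ has coefficient zero. Answers in that stage therefore involve only the targets $P_l$ with $l\le k$, the keys and shares with index below $k$, and the stage-$k$ shares of checkers that pass.

*Statement 1.* Fix $k$, and condition on the targets and on the shares of all other stages. List the stage-$k$ shares in the order in which their owners pass stage $k$, followed by the rest in index order. Given $\mu_k$, the shares are i.i.d., and each next owner is determined by the shares already listed. The reordering therefore preserves their joint distribution. It also preserves their average. Every call in stage $k$ or earlier is a function of the first $m$ listed shares.

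Write $\bar g_k=g'+g''$, where $g'$ is the conditional expectation of $\bar g_k$ given those $m$ shares. By symmetry, $g'$ is a multiple of their mean. In each coordinate, that mean has variance $(1+\sigma^2/m)/d\ge2^{10}/d$. Its covariance with $\bar g_k$ is $(1+\sigma^2/|\mathcal C|)/d\le2/d$. Hence $g'$ has coordinate variance at most $2^{-8}/d$, and $\|g'\|\le1/8$ except with probability $e^{-d/C}$.

The residual $g''$ is a centered isotropic Gaussian vector, independent of the first $m$ shares, with coordinate variance at most $2/d$. For each call with $z_k\ne0$,
$$\Pr\big(\langle g'',z_k/\|z_k\|\rangle\ge1/8\big)\le e^{-d/256}.$$
On $\mathcal G$, the inequality $\zeta_k>0$ requires $z_k\ne0$ and $\langle\bar g_k,z_k/\|z_k\|\rangle>1/4$. Take a union bound over $k$ and the at most $NQ+1$ calls. Since $N,S\le Q$, the event $\mathcal G$ and the first assertion hold with probability at least $0.95$.

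When $\zeta_l\le0$, both $\psi_l$ and $\Lambda_l$ vanish together with their gradients. By induction over the calls, the staged and real runs agree.

*Statement 2.* Fix a checker $n$ and a block $I=\{a+1,\dots,a+2^j\}$. Condition on all randomness of the instance except $u_I$. Until stage $a+1$ begins, the staged run does not depend on $u_I$. The state of the checker at that moment is therefore fixed.

A later call of this checker is a *hit* if $\|y-P_l\|<1/4$ for some $l\in I$. Before its first hit, all terms of its loss that involve $u_I$ vanish with their gradients at its query points. Each answer is then determined by the query point and the stage number. Its calls up to and including the first hit are thus determined by the bits it receives and the stage numbers at its calls.

Suppose that the first hit occurs after at most $(j+1)s$ bits have been received since stage $a+1$ began. After padding, there are $2^{(j+1)s}$ possible bit strings. There are at most $(Q+1)^S$ nondecreasing sequences of $Q$ stage numbers. The hit therefore belongs to a list of at most $2^{(j+1)s}(Q+1)^{S+1}$ points that does not depend on $u_I$.

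By the ratio of volumes, a fixed point is within $1/4$ of a given $P_l$, $l\in I$, with probability at most $2^{-(j+2)s'}$. Such an early hit consequently has probability at most
$$S\,(Q+1)^{S+1}\,2^{-s+(K+2)Sd}\le2^{-s/2},$$
where we used $(K+2)S\le R$ and Assumption 3.

A union bound over the fewer than $2NS$ pairs $(n,I)$ costs less than $0.05$. Passing a stage in $I$ is a hit, and the bits received since stage $a+1$ began travel in contacts during $[t_a,t_k]$. This proves statement 2. Neither argument counts uploaded bits. □

## Appendix G: Proof of Theorem 3

*Parameters.* Let $C_1$ be a large absolute constant and $m_1=N/(C_1\ln N)$. For $m_1\le m'\le N/2$, Lemma 1 gives
$$\frac{q(m'/N)}{\sqrt{m'}}\le\frac4{\kappa\sqrt{m_1}}\le\frac{8N}{m_1}\cdot\frac{q(m_1/N)}{\sqrt{m_1}}.$$
So some $m_0\in[1,m_1]$ satisfies $q(m_0/N)/\sqrt{m_0}\ge\delta^*/(C\log N)$.

Set $m=\lceil90m_0\ln N\rceil\le91N/C_1$. Let $S=2^K$ be the largest power of two not exceeding $R/(C_1\sqrt m\log R)$, and set
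$$x=\frac{q(m_0/N)}{K+3}.$$
For large $C_0$, we have $S\ge4$, $(K+2)S\le R$, and
$$Sx\ge\frac{R\delta^*}{C\log^4R}\ge\frac2\kappa. \tag{8}$$
The last inequality uses Lemma 1 and $R\ge N\ge C_0$.

Let $\tilde L=C\sqrt m$ and $D$ be the bounds in Lemma 4. With $\varrho=2^{10}\tilde L\epsilon/L$, define
$$F_n(w)=\frac{L\varrho^2}{\tilde L}\big(\tilde F_n(w/\varrho)+D\big).$$
On $\mathcal G$, these losses are nonnegative and have $L$-Lipschitz gradients. Also $F_n(0)\le2^{21}\tilde LD\epsilon^2/L\le\Delta$, because $\tilde LD\le C(\sqrt mKS+m)\le CR/C_1$.

Since $\nabla F(w)=2^{10}\epsilon\,\nabla\tilde F(w/\varrho)$, a successful output has $\zeta_{S-1}>0$ after rescaling. On the event of Lemma 5, success by time $Sx/4$ therefore implies $t_{S-1}\le Sx/4$. We show that this requires an unlikely contact schedule.

*Most stages are fast on all scales.* Give stage $S$ duration zero. Call a block $I$ slow if its stages last longer than $|I|x$ in total. The maximal slow blocks are disjoint, so they contain fewer than $S/4$ stages. At least $S/2$ stages $k<S$ lie in no slow block.

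Take such a stage, and let $t_k\in((i-1)x,ix]$. A block of length $2^j$ containing $k$ starts after time $ix-2^{j+1}x$. By Lemma 5, each checker $n$ that passed stage $k$ satisfies the event
$$\mathcal E_{n,i}=\big\{Y_n[ix-2^jx,\,ix]\ge js\ \text{ for }j=1,\dots,K+1\big\}.$$
The case $j=0$ of Lemma 5 also shows that its contacts in $[t_{k-1},t_k]\subseteq[ix-2x,ix]$ have weight at least 1.

Every stage needs contacts of $m\ge2$ different devices, which almost surely occur at different times. Hence $0=t_0<t_1<\dots<t_{S-1}$, and a contact lies in at most two of the intervals $[t_{k-1},t_k]$. Let $W_{n,i}$ be the weight of the contacts of device $n$ in $[ix-2x,ix]$. Counting pairs of a stage and a checker that passed it gives
$$\frac{mS}2\le2\sum_{n=1}^N\sum_{i=1}^{S/4}W_{n,i}\mathbf 1_{\mathcal E_{n,i}}. \tag{9}$$
This inequality involves only the contact schedule.

*Probability of (9).* By stationarity, we may drop the indices. On $\mathcal E$, splitting (1) at $2x,4x,\dots,2^{K+1}x$ gives
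$$\theta_n(ix)\le(K+2)x+\frac{\theta_n(ix-2Sx)}{2S}.$$
The last variable is independent of $\mathcal E$. By (8) and Lemma 1, it is at most $2Sx$ with probability at least $1/2$. Continuity of the distribution of $\theta$ then gives
$$\Pr(\mathcal E)\le2\Pr\big(\theta\le q(m_0/N)\big)=2m_0/N .$$

The variable $W$ is compound Poisson, with jumps at most 1 and mean $2\kappa x\le4$. Thus $\mathbb Ee^W\le e^{4(e-1)}\le e^7$. Using $W\le e^{W/2}$,
$$\mathbb E\big[W\mathbf 1_{\{W>4\ln N\}}\big]\le e^7/N^2 .$$
It follows that
$$N\,\mathbb E[W\mathbf 1_{\mathcal E}]\le8m_0\ln N+e^7/N\le m/10 .$$
By Markov's inequality, (9) has probability at most $0.1$.

Together with Lemma 5, the probability of success by time $Sx/4$, averaged over the instance, is at most $0.2$. Since $\Pr(\mathcal G)\ge0.9$, some instance in $\mathcal G$ has success probability less than $1/2$. Inequality (8) completes the proof. □

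## References

[1] J. Yan, T. Chen, Y. Sun, Z. Nan, S. Zhou, and Z. Niu, "Mobility-aware asynchronous federated learning with dynamic sparsification," arXiv:2506.07328, 2025.

[2] A. Alahyane, C. Comte, and M. Jonckheere, "Optimization trade-offs in asynchronous federated learning: A stochastic networks approach," arXiv:2603.26231, 2026.

[3] S. Sabella, C. Boldrini, L. Valerio, M. Conti, and A. Passarella, "Operating regimes of decentralized learning under mobility and bandwidth constraints," arXiv:2606.28342, 2026.

[4] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *Proc. NeurIPS*, 2018.

[5] A. Tyurin and P. Richtárik, "A computation and communication efficient method for distributed nonconvex problems in the partial participation setting," arXiv:2205.15580, 2022.

[6] F. Sattler, S. Wiedemann, K.-R. Müller, and W. Samek, "Robust and communication-efficient federated learning from non-IID data," arXiv:1903.02891, 2019.

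[7] R. Dorfman, S. Vargaftik, Y. Ben-Itzhak, and K. Y. Levy, "DoCoFL: Downlink compression for cross-device federated learning," in *Proc. ICML*, 2023.

[8] "FedFetch: Faster federated learning with adaptive downstream prefetching," arXiv:2504.15366, 2025.

[9] C.-H. Hu, Z. Chen, and E. G. Larsson, "Mixed-timescale differential coding for downlink model broadcast in wireless federated learning," arXiv:2607.13119, 2026.

[10] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, pp. 71–120, 2020.

[11] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," arXiv:2206.03665, 2022.

[12] K. Gruntkowska, A. Tyurin, and P. Richtárik, "Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity," arXiv:2402.06412, 2024.

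[13] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836, 2025.

[14] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

[15] P. Minero, M. Franceschetti, S. Dey, and G. N. Nair, "Data rate theorem for stabilization over time-varying feedback channels," *IEEE Trans. Autom. Control*, vol. 54, no. 2, 2009.

[16] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, vol. 56, no. 3, 2008.

[17] H. Asi, V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry," in *Proc. ICML*, 2021.

[18] J. Bertoin and M. Yor, "Exponential functionals of Lévy processes," *Probab. Surveys*, vol. 2, pp. 191–212, 2005.

[19] C. A. Rogers, "Covering a sphere with spheres," *Mathematika*, vol. 10, pp. 157–164, 1963.
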